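# Balanced Monotone Randomized Apportionment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized apportionment rounds fractional seat entitlements so that the house size is exact and each party receives its entitlement in expectation. Correa, Gölz, Schmidt-Kraepelin, Tucker-Foltz and Verdugo (2024) showed that Sampford sampling does this in a *selection monotone* way: shifting residues toward a set of parties cannot make that set a less likely outcome. They asked whether such guarantees extend beyond a cardinality constraint.

We show that they extend to arbitrary linear constraints, provided these may be missed by a small random error. If each of $n$ parties lies in at most $t$ prescribed blocs, some selection monotone rule with exact marginals and exact house size gives every bloc's seat total standard deviation $O(\min\{t,\sqrt{t\log n}\})$. For $n\ge t^2$ this is optimal in the worst case, up to a constant factor. At a polylogarithmic loss, the rule can be sampled efficiently. A variant is threshold monotone for coalitions of at most $g$ parties, at the cost of a factor $g$ in the error.

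## 1 Introduction

A legislature is expected to be proportional in several respects at once. Each party should receive its share of the seats, and so should each alliance of parties and each region. Lotteries meet the first demand. Grimmett [12] rounds every entitlement up or down without bias, and thereby avoids the Balinski–Young conflict between quota and population monotonicity [2].

Correa et al. [8] observed that paradoxes can return through the correlations of such a lottery. They introduced *selection monotonicity* and the stronger *threshold monotonicity* to exclude them, and proved that Sampford sampling [22] satisfies the former. Aziz, Mackenzie and Suzuki [1] have since proved that it satisfies the latter. These axioms are fragile: systematic, pipage and maximum-entropy rounding all violate them [8].

Sampford sampling, however, ignores how the parties are grouped. If all residues are $1/2$, a bloc containing half of the $n$ parties misses its entitlement by order $\sqrt n$ seats. Dependent rounding and balanced sampling are designed to remove such errors, but they offer no monotonicity. We take up the question with which Correa et al. close their paper, in the following form:

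> *How accurately can a monotone rounding rule respect constraints other than the house size?*

### 1.1 A Motivating Example

Eight parties have residue $1/2$, and parties $1,\dots,4$ form a bloc. Suppose an unbiased rule always rounds the bloc's entitlement to a neighboring integer. The bloc then gets exactly two of the four seats. One of the 36 possible outcomes, say $\{1,2,5,6\}$, has probability at least $1/36$.

Now raise the residues of parties 1 and 2 to $0.99$, and lower those of parties 7 and 8 to $0.01$. The bloc is entitled to $2.98$ seats, so it gets two with probability $0.02<1/36$. Thus $\{1,2,5,6\}$ became less likely although every change favored it. Even one additional constraint must therefore be allowed some error.

### 1.2 Our Approach and Results

We describe $m$ linear constraints by vectors $a_1,\dots,a_n\in\mathbb R^m$. The *error* of rounding residues $p$ to a set $S$ is $\sum_{i\in S}a_i-\sum_i p_ia_i$. All our rounding rules have exact marginals and select exactly $\sum_i p_i$ parties.

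**Theorem 1.1 (Monotone vector balancing).** *Let $n\ge2$. Each of the following guarantees is achieved, at all residue vectors, by some selection monotone rounding rule.*

*(a) If all $\|a_i\|_1\le1$ and $\gamma\in(0,1)$ is fixed, each coordinate of the error exceeds $z$ in absolute value with probability at most $C_\gamma\exp(-z^\gamma/C_\gamma)$.*

*(b) If all $\|a_i\|_2\le1$, the error has variance $O(\log n)$ in every unit direction.*

*(c) If all $\|a_i\|_2\le1$, the error has variance $O(\log^9 n)$ in every unit direction, and the rule can be sampled with an expected polynomial number of arithmetic operations and convex quadratic programs.*

A family of blocs has *degree* at most $t$ if each party lies in at most $t$ of them. For blocs we determine the cost of monotonicity.

**Theorem 1.2 (The price of monotonicity).** *Let $n\ge2$ and $t\ge1$.*

*(a) For every family of degree at most $t$, some selection monotone rule gives every bloc's seat total standard deviation $O(\min\{t,\sqrt{t\log n}\})$.*

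*(b) If $n\ge t^2$, there is a family of at most $t$ blocs for which every selection monotone rule, at some residue vector, gives some bloc standard deviation $\Omega(\min\{t,\sqrt{t\log n}\})$.*

For example, a table of parties by districts has $t=2$. Its cells can be rounded monotonically with $O(1)$ standard deviation in every row and column, whatever its size. Without monotonicity, $t$ blocs admit standard deviation $O(\sqrt t)$. So the axiom can cost a factor of order $\sqrt{\log n}$, and the logarithm in Theorem 1.1(b) is necessary. On no family of $m$ blocs does it cost more than a factor $O(\log(2m)\sqrt{\log n})$ (Corollary 3.8).

Our last result allows the lower quotas to change.

**Theorem 1.3.** *For every family of degree at most $t$ and every $g\ge1$, there is an apportionment method that satisfies quota and ex-ante proportionality, is threshold monotone for coalitions of at most $g$ parties, and gives every bloc standard deviation $O(g\min\{t,\sqrt{t\log n}\})$.*

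Our rule is a knockout tournament among many Sampford samples. In each round, opposing samples exchange parties so that winners and losers have nearly equal totals. Symmetry keeps the marginals exact. The difficulty is that a change of residues acts on all samples at once. We run the tournament backward and show that the first-order effects cancel. The remaining effect is smaller than the margin by which Sampford sampling is monotone.

### 1.3 Related Work

The closest works are [8] and [1], which treat the house size as the only constraint. We use two identities from [8]. Theorem 1.3 also uses the main theorem of [1].

Rounding under linear constraints without monotonicity is the subject of the Beck–Fiala theorem [5], dependent rounding [11], the cube method [9] and the Gram–Schmidt walk [4]. The Komlós bound has recently been proved and made algorithmic [13]. Our tournament combines the halving principle of Lovász, Spencer and Vesztergombi [17] with exchanges as in swap rounding [7]. The Fourier arguments follow ideas of Banaszczyk [3] and Hoberg and Rothvoss [15].

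Several tools come from differential privacy. Each round is a form of the exponential mechanism [19], and our lower bound adapts the packing argument of Hardt and Talwar [14]. The rate in Theorem 1.2 is the one they obtain for answering $t$ linear queries with pure privacy. Dupré la Tour [10] gives private signing and rounding procedures. Privacy limits how much a probability may change, whereas monotonicity prescribes the direction of the change.

## 2 Preliminaries

A *residue vector* is a $p\in[0,1)^n$ with integer sum $k$. A *rounding rule* assigns to it a distribution $\lambda_p$ on $k$-subsets of $[n]$ with marginals $p$. The rule is *selection monotone* if $\lambda_{p'}(S)\ge\lambda_p(S)$ whenever $p'$ has the same sum, $p'\ge p$ on $S$, and $p'\le p$ off $S$.

A rule induces an apportionment method: each party receives the integer part of its proportional entitlement (its standard quota), and the residues are rounded. This method satisfies *quota* and *ex-ante proportionality*. It is *threshold monotone for a coalition $T$* if, at fixed house size, weakly raising the standard quotas in $T$ and weakly lowering the others stochastically increases the seat total of $T$.

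Write
$$a(S)=\sum_{i\in S}a_i,\qquad a(p)=\sum_ip_ia_i,\qquad d_i=p_i(1-p_i),\qquad d=\sum_id_i .$$
A *swap* replaces one member of a set by a nonmember. A positive function on $k$-sets is *$\eta$-stable* if a swap changes its logarithm by at most $\eta$. The notation $e^{\pm\eta}$ stands for a factor in $[e^{-\eta},e^\eta]$. Implicit constants are absolute unless they involve $\gamma$.

**Conditional Poisson distributions.** For weights $x\in(0,\infty)^n$, let $\mu(S)=\prod_{i\in S}x_i/e_k(x)$, where $e_k$ is the elementary symmetric polynomial. Let $\mu_l$ be the marginal of party $l$, and let $v_l=\mu_l(1-\mu_l)$. A superscript $b$ denotes conditioning on $b\in S$, which is the limit $x_b\to\infty$.

**Sampford sampling.** Let $B$ contain each $i$ independently with probability $p_i$, and put $\pi(S)=\mathbb P[B=S]$. For $k\ge1$, draw a $k$-set $S$ and a *mark* $b\in S$ with probability
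$$(1-p_b)\,\pi(S)/D, \tag{1}$$
where $D$ is the normalizer. Then $S$ is a Sampford sample. It has marginals $p$ and nonpositive pairwise correlations [22, 6]. Given $b$, its law is $\mu^b$ with $x_i=p_i/(1-p_i)$. Lemmas 3.8 and 3.10 of [8] state that
$$D=\mathbb E(k-|B|)^+=\tfrac12\mathbb E\big||B|-k\big|,\qquad (\partial_{p_i}-\partial_{p_j})D=(p_j-p_i)\,\mathbb P\big[|B\setminus\{i,j\}|=k-1\big]. \tag{2}$$

We use two classical facts. By Newton's inequalities, $r!\,e_r(x)$ is log-concave in $r$. By Prékopa's theorem, integrating out variables preserves log-concavity; if the resulting function is even, it is largest at $0$.

## 3 Monotonicity of Balanced Rounding Rules

### 3.1 Tournament Rounding

A *pairing* of two $k$-sets $Y,Y'$ is a perfect matching between $Y\setminus Y'$ and $Y'\setminus Y$. Its unordered pairs, together with $Y\cap Y'$, form a *frame*. An *orientation* of a frame gives one member of each pair to a first set, the other member to a second set, and the intersection to both. The result is again two $k$-sets.

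A *kernel* is an even $C^2$ function $K:\mathbb R^m\to(0,\infty)$ whose directional derivatives satisfy
$$|\partial_{a_i}K|\le K,\qquad|\partial_{a_i}\partial_{a_j}K|\le K\qquad\text{for all }i,j .$$
Thus the first and second derivatives of $\log K$ along differences $a_u-a_v$ are $O(1)$.

Fix a kernel and $\varepsilon\in(0,1]$. Put $L=\lceil2\log_2n\rceil$, $N=2^L$ and $\varepsilon_r=\varepsilon2^{-2r/3}$. A *tournament* takes $N$ sets of size $k$ and plays rounds $r=L-1,\dots,0$. Round $r$ proceeds as follows.

1. Group the $2^{r+1}$ entering sets into $2^r$ couples in a fixed way, and draw a uniformly random pairing for each couple.
2. Orient all frames jointly, calling the first sets *winners* and the second sets *losers*. A joint orientation is chosen with probability proportional to $K(\varepsilon_r\Delta_r)$, where $\Delta_r$ is the sum of $a(\cdot)$ over the winners minus the sum over the losers.
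3. The winners advance. The winner of round $0$ is the output.

*Tournament rounding* draws a mark $b$ according to (1) and runs the tournament on $N$ independent samples from $\mu^b$. For $k=0$ it returns $\emptyset$.

Since $K$ is even, exchanging all winners with their losers preserves the probability of an orientation. So each round preserves the average indicator vector in expectation, and the output has marginals $p$.

Formula (1) is defined and continuous on all $p\in[0,1]^n$ with sum $k$ and $d>0$. Hence so is the output law. A party with $p_i\in\{0,1\}$ is never marked and never lies in a pair, so it has no effect on the others.

### 3.2 Lower Bounds for All Monotone Rules

The example in Section 1.1 generalizes: a monotone rule cannot make a slightly larger error much less likely.

Let $n$ be even. Draw the residues independently, equal to $1/4$ and $3/4$ with probability $2^{-9}$ each and to $1/2$ otherwise, and condition on an integer sum. By the roots-of-unity formula, this condition has probability $\frac14\big(1+2(1-2^{-8})^n+(1-2^{-7})^n\big)\ge\frac14$. Then draw $S$ from a selection monotone rule, and let $Z=a(S)-a(p)$.

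**Lemma 3.1.** *Let $G_0$ be a set of at least $7n/8$ parties with $a_i=0$. Let $G$ be a disjoint set of at least $8M$ parties sharing a vector $a_G$, where $M\ge1$ is an integer. For every $E\subseteq\mathbb R^m$,*
$$\mathbb P\big[Z\in(E+\tfrac M4a_G)\cup(E-\tfrac M4a_G)\big]\ge2^{-23M}\big(\mathbb P[Z\in E]-\tfrac14\big).$$

*Proof.* Call a party *neutral* if its residue is $1/2$. Call $p$ *typical* if at least $7/8$ of $G$ and at least $7/8$ of $[n]$ are neutral. By Markov's inequality, $p$ is atypical with probability at most $4\cdot2\cdot8\cdot2^{-8}=1/4$. For typical $p$ we have $\big||S|-n/2\big|\le n/32$. Hence $G_0$ has at least $7n/32$ neutral parties inside $S$, and at least as many outside.

Take $(p,S)$ with $p$ typical and $Z\in E$. If $|S\cap G|\ge|G|/2$, raise $M$ neutral parties of $S\cap G$ to $3/4$ and lower $M$ neutral parties of $G_0\setminus S$ to $1/4$. Otherwise, lower $M$ in $G\setminus S$ and raise $M$ in $G_0\cap S$.

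The new vector $p'$ satisfies $\lambda_{p'}(S)\ge\lambda_p(S)$. Its prior probability is at least $2^{-18M}$ times that of $p$, and the error of $(p',S)$ is $Z\mp\frac M4a_G$.

Since $M\le|G|/8\le n/64$, there are at least $(|G|/4)^M(n/8)^M$ ordered choices of parties. Each $(p',S)$ arises from at most $|G|^Mn^M$ choices, because $S$ determines which case applies. Double counting proves the lemma. ∎

For odd $n$, we fix the residue of one party outside all blocs at $0$. The blocs below cover at most $n/10$ parties, so the lemma still applies.

**Corollary 3.2.** *Let $G$ be a bloc with $8M\le|G|\le n/10$. Under every selection monotone rule, at some residue vector, $G$ misses its entitlement by at least $M/8$ with probability at least $2^{-25M}$.*

*Proof.* Let $a_i$ indicate membership in $G$, and take $E=(-M/8,M/8)$. Either $\mathbb P[Z\notin E]\ge1/2$, or the lemma gives $\mathbb P[Z\notin E]\ge2^{-23M}/4$. ∎

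In particular, Theorem 1.1(a) fails for every $\gamma>1$.

*Proof of Theorem 1.2(b).* Let $\ell=\lfloor\min\{t/2,\ln n\}\rfloor$. If $\ell<200$, then $t$ is bounded because $t\le\sqrt n$, and a bloc consisting of one party of residue $1/2$ suffices.

Otherwise let $M=\lfloor\ell/200\rfloor$. Let $q$ be the largest power of two with $2q\ell\le t$, and let $H$ be a $q\times q$ Hadamard matrix. Greedy selection and Hoeffding's inequality give a set $\mathcal C\subseteq\{\pm1\}^\ell$ of size $\lceil e^{\ell/8}/2\rceil$ with $|\langle y,y'\rangle|\le\ell/2$ for distinct members. For each $(j,y)\in[q]\times\mathcal C$, form a separate group of $8M$ parties. This uses at most $te^{\ell/8}/50\le n/10$ parties.

Let $Z_j\in\mathbb R^\ell$ be the error when the groups $(j,y)$ carry the vectors $y$ and all other parties carry $0$. Let $E$ be the open ball of radius $M\sqrt\ell/8$ about $0$. Since $\|y\pm y'\|\ge\sqrt\ell$, the balls $E\pm\frac M4y$ are disjoint. Summing Lemma 3.1 over $y$ gives
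$$1\ge|\mathcal C|\,2^{-23M}\big(\mathbb P[Z_j\in E]-\tfrac14\big).$$
Here $|\mathcal C|2^{-23M}\ge4$. So $\mathbb P[Z_j\in E]\le1/2$, and $\mathbb E\|Z_j\|^2=\Omega(\ell^3)$.

For each $(\alpha,\beta)\in[q]\times[\ell]$, form two blocs: the union of the groups with $H_{\alpha j}y_\beta=1$, and the union of the other groups. Their errors differ by $\sum_jH_{\alpha j}Z_{j,\beta}$. The squares of these $q\ell$ differences sum to $q\sum_j\|Z_j\|^2$, whose expectation is $\Omega(q^2\ell^3)$. So some bloc, at some $p$, has variance $\Omega(q\ell^2)=\Omega(t\ell)$. ∎

### 3.3 Tournament Rounding Is Monotone

Let $Y,Y'$ be independent with law $\mu$, and pair them uniformly. Each outcome has probability $\mu(Y)\mu(Y')/|Y\setminus Y'|!$, which depends only on its frame. Therefore
$$\text{given the frame, the orientation }(Y,Y')\text{ is uniform.} \tag{3}$$

Part (i) of the next lemma is the known stochastic covering property [21]. Part (ii) says that the identity of the exchanged party reveals little about the set.

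**Lemma 3.3.** *Let $1\le k\le n-1$ and $l\in[n]$. There are a random party $U\ne l$ and a random $(k-1)$-set $C$ avoiding $l$ and $U$ such that:*

*(i) $C+l$ has law $\mu(\cdot\mid l\in Y)$, and $C+U$ has law $\mu(\cdot\mid l\notin Y)$;*

*(ii) $\mathbb E[F(C+l)\mid U=u]=e^{\pm3\eta}\,\mathbb E_\mu F$ for every $\eta$-stable $F$ and every $u\neq l$.*

*Proof.* Condition on $l\in Y\setminus Y'$. Let $U$ be the partner of $l$, and put $C=Y-l$ and $C'=Y'-U$. By (3), reversing the pair $\{l,U\}$ produces the law conditioned on $l\in Y'\setminus Y$. This proves (i).

Part (i) has two consequences. Conditioning on the presence or absence of one party moves a conditional Poisson sample by at most one swap, under a suitable coupling. Also, samples of consecutive sizes with the same weights can be coupled to be nested: apply (i) with an auxiliary party $l$.

Let $\nu$ be the conditional Poisson law of size $k-1$ on $[n]\setminus\{l,u\}$. The first consequence gives $\mathbb E_\nu F(C+l)=e^{\pm2\eta}\mathbb E_\mu F$. Given $U=u$, the law of $(C,C')$ is proportional to $\nu(C)\nu(C')/(1+R)$, where $R=|C\setminus C'|$.

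Fix $C'$ and let $C\sim\nu$. The law $P(r)$ of $R$ is proportional to $e_r$ of the weights outside $C'$ times $e_{k-1-r}$ of those inside. Thus $r!P(r)$ is log-concave. Let $R^*$ have law proportional to $P(r)/(1+r)$. Since $1/(1+r)$ decreases and $P(r-1)/(rP(r))$ is nondecreasing, $R^*\le R\le R^*+1$ in stochastic order. The quantile coupling therefore has $|R-R^*|\le1$.

Given $R=r$, the parts of $C$ inside and outside $C'$ are independent conditional Poisson samples. By nesting, $\mathbb E_\nu[F(C+l)\mid R=r]$ changes by a factor $e^{\pm\eta}$ when $r$ changes by one. So reweighting by $1/(1+R)$ changes the expectation of $F(C+l)$ by a factor $e^{\pm\eta}$. Averaging over $C'$ proves (ii). ∎

The following proposition is the core of the paper.

**Proposition 3.4.** *Run the tournament on independent samples from $\mu$, and write its output law as $\mu(S)w(S)$. Then $w$ is $O(\varepsilon)$-stable, and for all $S$ and $l$,*
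$$\left|\frac{\partial\log w(S)}{\partial\log x_l}\right|=O(\varepsilon)\,v_l .$$

*Proof.* **Running the tournament backward.** Consider the *fair* tournament, in which orientations are uniform. By (3), the winners and losers of a round are independent with law $\mu$. Given them, the pairings are uniform, and the entering sets arise by orienting the frames uniformly.

Let $Y_1$ be the output, and let $Y_{2^r+1},\dots,Y_{2^{r+1}}$ be the losers of round $r$. By induction, $Y_1,\dots,Y_N$ are independent with law $\mu$. The whole fair tournament can be generated backward from them, in the order $r=0,1,\dots$, with randomness that does not depend on $x$.

Orientations preserve sums of indicator vectors. So the winners of round $r$ have the same sum as $Y_1,\dots,Y_{2^r}$, and
$$\Delta_r=\sum_c\tau_{rc}\,a(Y_c),$$
where $\tau_{rc}$ is $1$ for $c\le2^r$, is $-1$ for $2^r<c\le2^{r+1}$, and is $0$ otherwise. Let $r(c)$ be the least $r$ with $\tau_{rc}\neq0$, and put $\eta_c=\varepsilon_{r(c)}$. Then
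$$\sum_c\tau_{rc}=0,\qquad\sum_c\eta_c^2=O(\varepsilon^2). \tag{4}$$

Let $\Lambda_r$ be the average of $K(\varepsilon_r\Delta_r)$ over all orientations of the frames of round $r$. The actual tournament has density $\prod_rK(\varepsilon_r\Delta_r)/\Lambda_r$ relative to the fair one. Hence $w(S)=\mathbb E[F\mid Y_1=S]$, where
$$F=H\prod_rK(\varepsilon_r\Delta_r),\qquad H=\mathbb E\Big[\prod_r\Lambda_r^{-1}\,\Big|\,Y_1,\dots,Y_N\Big].$$
The function $F$ does not depend on $x$.

**The normalizers contribute only second-order terms.** Suppose one set of a winner–loser couple loses $u$ and gains $v$. Let $Y'$ be the other set. We couple the backward steps before and after this swap.

- If $Y'$ contains both or neither of $u,v$, exchange the names $u$ and $v$ in the frame. One pair is replaced, and the entering sets change by one swap.
- Suppose $v\in Y'$ and $u\notin Y'$. If $\{u,v\}$ is a pair, delete it. Otherwise replace the pairs $\{u,y\}$ and $\{z,v\}$ by $\{z,y\}$. Every new pairing has equally many preimages, so uniformity is preserved. Send $z$, and all members of unchanged pairs, to the same entering sets as before. The entering sets change by at most two swaps in total.
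- The remaining case is the reverse of the previous one.

So one swap inserts or deletes at most three pairs, and causes at most two swaps among the winners of the next round generated. Composing couplings, a swap in $Y_c$ inserts or deletes at most $3\cdot2^{r-r(c)}$ pairs in round $r\ge r(c)$, and none in the other rounds.

Inserting a pair $\{u,v\}$ replaces each term $K(z)$ in $\Lambda_r$ by the mean of the two values $K(z\pm\varepsilon_r(a_u-a_v))$. This mean is $K(z)e^{O(\varepsilon_r^2)}$. Since $\sum_{r\ge r(c)}2^{r-r(c)}\varepsilon_r^2=O(\eta_c^2)$, the function $H$ is $O(\eta_c^2)$-stable in $Y_c$.

It follows that $F$ is $O(\eta_c)$-stable in $Y_c$. The case $c=1$ gives the stability of $w$.

**The first-order terms cancel.** Define
$$G_c^u=\sum_r\tau_{rc}\,\varepsilon_r\,(\partial_{a_l-a_u}\log K)(\varepsilon_r\Delta_r).$$
Then $|G_c^u|\le\kappa\eta_c$ for an absolute constant $\kappa$, and a swap in $Y_c$ changes $G_c^u$ by $O(\eta_c^2)$.

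Fix all sets except $Y_c$, and regard $F$ and $G_c^u$ as functions of $Y_c$. Lemma 3.3(i) and Taylor's formula give
$$\frac{\partial\,\mathbb E_\mu F}{\partial\log x_l}=\operatorname{Cov}_\mu(\mathbf 1_{l\in Y_c},F)=v_l\,\mathbb E[F(C+l)-F(C+U)]=v_l\,\mathbb E\big[F(C+l)\big(G_c^U(C+l)+O(\eta_c^2)\big)\big].$$
Both $F$ and $F\cdot(2\kappa\eta_c+G_c^u)$ are $O(\eta_c)$-stable. Applying Lemma 3.3(ii) to each and subtracting, the last expression becomes
$$v_l\sum_u\mathbb P[U=u]\;\mathbb E_\mu\big[F\cdot(G_c^u+O(\eta_c^2))\big].$$
Now average over the other sets and sum over $c\ge2$:
$$\frac{\partial w(S)}{\partial\log x_l}=v_l\sum_u\mathbb P[U=u]\;\mathbb E\Big[F\cdot\sum_{c\ge2}\big(G_c^u+O(\eta_c^2)\big)\,\Big|\,Y_1=S\Big].$$
By (4), $\sum_{c\ge2}G_c^u=-G_1^u=O(\varepsilon)$, and the remainders sum to $O(\varepsilon^2)$. ∎

We compare this perturbation with the margin in Sampford's monotonicity. Let $p\in(0,1)^n$, $x_l=p_l/(1-p_l)$ and $\partial=\partial_{p_i}-\partial_{p_j}$. For a $k$-set $S$, put $s=\sum_{b\in S}(1-p_b)$. The Sampford probability of $S$ is $s\pi(S)/D$. The next two lemmas are proved in Appendix A.1.

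**Lemma 3.5.** *For $i\in S$ and $j\notin S$, the quantity $\Gamma=\partial\log(s\pi(S)/D)$ is at least $1/8$. If some $b\in S$ has $p_b<1/2$, then also $\Gamma=\Omega(1/d)$.*

**Lemma 3.6.** *For all $b$ and $l$, we have $v_l^b/d_l=O\big(1/\max\{p_b,\min\{d,1\}\}\big)$.*

**Monotonicity for small $\varepsilon$.** We now show that tournament rounding is selection monotone for every kernel, once $\varepsilon$ is below an absolute constant.

Let $w^b$ be the function $w$ for the law $\mu^b$. Then
$$\lambda_p(S)=\frac{s\pi(S)}D\,\bar w(S),\qquad\bar w(S)=\sum_{b\in S}\frac{1-p_b}s\,w^b(S). \tag{5}$$
Since $\partial\mu_b/\partial\log x_b=v_b$, integrating Proposition 3.4 up to $x_b=\infty$ gives, for $b\in S$,
$$|\log w^b(S)-\log w(S)|=O(\varepsilon)(1-\mu_b)=O(\varepsilon)\min\{1,s\}. \tag{6}$$
The last step uses $\mu_b\ge\mu(S)\ge\pi(S)\ge1-2s$. Applied on $[n]\setminus\{b\}$, the proposition also gives
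$$|\partial\log w^b(S)|=O(\varepsilon)\big(v_i^b/d_i+v_j^b/d_j\big). \tag{7}$$

Let $i\in S$ and $j\notin S$. Differentiating (5),
$$\partial\log\lambda_p(S)=\Gamma+\frac1s\Big(1-\frac{w^i}{\bar w}\Big)+\sum_{b\in S}\frac{(1-p_b)w^b}{s\bar w}\,\partial\log w^b .$$
The middle term is $O(\varepsilon)$ by (6). By Lemmas 3.5 and 3.6, the right side of (7) is $O(\varepsilon)\Gamma$ for every $b\in S$, whether or not $p_b\ge1/2$. So the derivative is $(1+O(\varepsilon))\Gamma$, which is positive for small $\varepsilon$.

Every change $p'-p$ covered by the axiom is a nonnegative combination of such directions. This proves monotonicity for positive residues. For the general case, mix $p$ and $p'$ with the vector $(k/n,\dots,k/n)$ and use continuity. ∎

### 3.4 Tournament Rounding Is Balanced

It remains to choose the kernel. A *$K$-signed sum* is a random vector $Z=\sum_j\pm b_j$, where each $b_j$ has the form $\delta(a_u-a_v)$ with $0\le\delta\le1$, and the signs have probability proportional to $K(Z)$. Given the frames of round $r$, the vector $\varepsilon_r\Delta_r$ is such a sum.

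**Lemma 3.7.** *Under the hypothesis of Theorem 1.1(a), respectively (b), there is a kernel $K$ such that every $K$-signed sum satisfies the tail bound in (a), respectively the variance bound in (b).*

*Proof for (a).* Following Ingham [16], let
$$\varphi(z)=\prod_{j\ge1}\Big(\frac{\sin c_jz}{c_jz}\Big)^2,\qquad c_j\propto j^{-1/\gamma},\qquad\sum_jc_j=\tfrac14 .$$
This is the characteristic function of a sum of independent uniform variables that lies in $[-\frac12,\frac12]$. Every $j$ with $c_j|z|\ge2$ contributes a factor of at most $1/4$, so $0\le\varphi(z)\le C_\gamma\exp(-|z|^\gamma/C_\gamma)$.

Let $f=\varphi*\operatorname{sech}$ and $K(z)=\prod_{q=1}^mf(z_q)$. The function $f$ obeys a decay bound of the same form. It inherits $|f'|,|f''|\le f$ from $\operatorname{sech}$, so $K$ is a kernel. Since $\operatorname{sech}$ has positive Fourier transform, $\widehat K$ is nonnegative and supported on $[-\frac12,\frac12]^m$.

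For uniform signs, up to a constant factor,
$$\mathbb E\,K(Z+u)=\int\widehat K(\xi)\cos\langle\xi,u\rangle\prod_j\cos\langle\xi,b_j\rangle\,d\xi .$$
On the support of $\widehat K$ we have $|\langle\xi,b_j\rangle|\le1$, so the product is positive. The integral is therefore largest at $u=0$.

For a $K$-signed sum this says $\mathbb E[K(Z+u)/K(Z)]\le1$. Shifting coordinate $q$ by $-z$ gives $\mathbb E[f(Z_q-z)/f(Z_q)]\le1$. Since $\log f$ is 1-Lipschitz, $\mathbb P[|Z_q-z|\le1]\le e^2f(z)/f(0)$. Summing over integers $z$ gives the tail bound. ∎

The kernel for (b) is constructed in Appendix A.2.

*Proof of Theorems 1.1(a,b) and 1.2(a).* Let $p^b$ be the marginal vector of $\mu^b$, and let $\bar p$ be the average indicator vector of the $N$ samples. Round $r$ changes the average of $a(\cdot)$ by $2^{-r-1}\Delta_r$. So
$$a(S)-a(p)=a(p^b-p)+a(\bar p-p^b)+\frac1{2\varepsilon}\sum_r2^{-r/3}\,\varepsilon_r\Delta_r . \tag{8}$$
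The terms are martingale differences.

By Lemma 3.3(i), each $p^b$ is within $\ell_1$-distance $2$ of the marginal vector of $\mu$. Since $p$ is an average of the $p^b$, we get $\|p^b-p\|_1\le4$. Since $N\ge n^2$, Hoeffding's inequality makes the second term $O(1)$-subgaussian in every unit direction.

In case (b), Lemma 3.7 now bounds the variance by $O(\varepsilon^{-2}\log n)$. In case (a), a coordinate of $\sum_r2^{-r/3}\varepsilon_r\Delta_r$ can exceed $z$ in absolute value only if that coordinate of some $\varepsilon_r\Delta_r$ exceeds $2^{r/6}z/10$. A union bound gives the claimed tail for $\varepsilon$ times the error.

Taking $\varepsilon$ to be a small constant proves Theorem 1.1(a,b). For blocs, divide the incidence vectors by $t$ or by $\sqrt t$. The better choice gives standard deviation
$$O\big(\varepsilon^{-1}\min\{t,\sqrt{t\log n}\}\big), \tag{9}$$
which proves Theorem 1.2(a). ∎

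### 3.5 Implications for Dependent Randomized Rounding

Without monotonicity, $t$ blocs are easy to balance. Write $p$ as an average of vertices of the polytope of vectors in $[0,1]^n$ with the same sum and the same bloc sums. Each vertex has at most $t+1$ fractional coordinates. Sampford rounding of a random vertex then gives variance at most $(t+1)/4$.

Comparing with Theorem 1.2(b) at $t=\lfloor\sqrt n\rfloor$, monotonicity can cost a factor $\Omega(\sqrt{\log n})$. It never costs much more.

**Corollary 3.8.** *Suppose that some rounding rule gives each of $m$ blocs standard deviation at most $\sigma$ at all residue vectors. Then a selection monotone rule achieves $O(\sigma\log(2m)\sqrt{\log n})$.*

*Proof.* Discard empty and full blocs. If any bloc remains, then $\sigma\ge1/2$, as residues $1/2$ on one member and one nonmember show.

Rounding residues $1/2$ on a set of even size gives random signs whose bloc sums have root mean square at most $2\sigma$. Viewing these signs as unit vectors in $L^2$, the incidence matrix has hereditary vector discrepancy at most $2\sigma+1\le4\sigma$.

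Nikolov and Talwar [20] prove that a matrix with $m$ rows and hereditary vector discrepancy $h$ has columns $a_i=Fa_i'$, where $\|a_i'\|_2\le1$ and the rows of $F$ have norm $O(h\log 2m)$. Apply Theorem 1.1(b) to the $a_i'$. ∎

We do not know how to sample $K$-signed sums efficiently. Appendix A.3 replaces them by log-concave sampling and proves Theorem 1.1(c).

## 4 Monotonicity of Balanced Apportionment Methods

For Theorem 1.3, we use Sampford rounding when $d$ is small, since it is already accurate there. We switch gradually to the tournament as $d$ grows. Throughout this section, $\varepsilon=c_0/g$ for a small absolute constant $c_0$. Parties of residue $0$ are omitted from the ground set.

**Lemma 4.1.** *Let $d\ge1/\varepsilon$, $|T|\le g$, $i\in T$ and $j\notin T$. Let $P$ and $P^0$ be the probabilities of $|S\cap T|\ge\theta$ under tournament and Sampford rounding. Then*
$$\partial P\ge\frac{P(1-P)}{4g},\qquad\partial P^0\ge\frac{P^0(1-P^0)}{4g},$$
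*and the two laws of $|S\cap T|$ are within a factor $2$ of each other at every value.*

*Proof.* Let $R=|S\cap T|$, and let $X_l$ indicate $l\in S$. Every $S$ has $s=\frac12\|\mathbf 1_S-p\|_1\ge d/2$, and a swap changes $s$ by at most $1$. By (5)–(7), Proposition 3.4 and Lemma 3.6, either rule has the form $\lambda=\mu\omega$ with $\omega$ an $O(\varepsilon)$-stable function, and
$$\partial\log\lambda(S)=X_i/d_i-X_j/d_j+\text{const}+O(\varepsilon).$$
Here the constant does not depend on $S$.

By nesting, $\mathbb E_\mu[\omega\mid R=r]$ changes by a factor $e^{O(\varepsilon)}$ per step in $r$. As $0\le R\le g$, both laws of $R$ are within a factor $e^{O(g\varepsilon)}$ of its law under $\mu$. This proves the last claim.

The derivative bound has the same proof for both rules, so we treat $P$. Assume $0<P<1$, since otherwise the event is impossible or certain. Let $P_l^+$ and $P_l^-$ be the probabilities of $R\ge\theta$ given $X_l=1$ and $X_l=0$. The derivative of $P$ is the covariance of $\partial\log\lambda$ with the indicator of the event. Since $\operatorname{Var}X_l=d_l$,
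$$\partial P=(P_i^+-P_i^-)-(P_j^+-P_j^-)+O(\varepsilon)P(1-P).$$

Under $\mu$, the odds of $X_i=1$ given $R=r$ are $x_ie_{r-1}/e_r$, with the polynomials evaluated on $T\setminus\{i\}$. By Newton's inequalities, these odds grow by a factor of at least $1+1/g$ per step in $r$. Likewise, the odds of $X_j=1$ are nonincreasing in $r$. By Lemma 3.3(i), passing from $\mu$ to $\lambda$ changes each of these odds by a factor $e^{O(\varepsilon)}$.

Let $\rho_l$ be the odds ratio between the events $X_l=1$ and $R\ge\theta$. We have shown that $\rho_i\ge(1+1/g)e^{-O(\varepsilon)}$ and $\rho_j\le e^{O(\varepsilon)}$. If $\rho_l\le1$, then $P_l^+\le P_l^-$. If $\rho_l\ge1$, then $P_l^-\le P\le P_l^+$, and the identity $P_l^+-P_l^-=P_l^+(1-P_l^-)-P_l^-(1-P_l^+)$ gives
$$(1-1/\rho_l)P(1-P)\le P_l^+-P_l^-\le(\rho_l-1)P(1-P).$$
Hence $\partial P\ge\big(\frac1{g+1}-O(\varepsilon)\big)P(1-P)$, which suffices for small $c_0$. ∎

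*Proof of Theorem 1.3.* Let $\phi=\min\{1,(\varepsilon d-1)^+\}$. Use tournament rounding with probability $\phi$, and Sampford rounding otherwise. Sampford rounding is used only when $d\le2/\varepsilon$, and there each bloc has variance at most $d=O(g)$. Together with (9), this gives the error bound.

Move along the segment from the old standard quotas to the new ones. The law of the apportionment is continuous along it. This follows from Section 3.1 where $d>0$, and from the exact marginals where $d=0$. Split the segment into finitely many pieces at the points where a changing quota is an integer or $d$ crosses $1/\varepsilon$ or $2/\varepsilon$.

On pieces with $d\le1/\varepsilon$, the method is Sampford's, which is threshold monotone for every coalition [1, Theorem 4.1].

On the other pieces, the motion is a nonnegative combination of directions $\partial$ with $i\in T$ and $j\notin T$. Lemma 4.1 gives $P(1-P)\ge P^0(1-P^0)/4$ and $|P-P^0|\le2P^0(1-P^0)$. Since $|\partial\phi|\le2\varepsilon$,
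$$\partial\big(\phi P+(1-\phi)P^0\big)\ge\Big(\frac1{16g}-4\varepsilon\Big)P^0(1-P^0)\ge0 .$$
Continuity joins the pieces. ∎

## 5 Conclusion

Monotonicity is incompatible with enforcing even one bloc quota surely. It is compatible with approximately enforcing any system of linear constraints, and for blocs of degree $t$ the best worst-case error is $\Theta(\min\{t,\sqrt{t\log n}\})$ when $n\ge t^2$.

Our constants are not optimized, so the guarantees are asymptotic. We do not know whether the factor $g$ in Theorem 1.3 is needed, or whether that method is also selection monotone. It also remains open whether the optimal error can be attained in polynomial time.

## Appendix A: Deferred Proofs

### A.1 Two Estimates for Sampford Sampling

*Proof of Lemma 3.5.* Let $\beta=\mathbb P[|B\setminus\{i,j\}|=k-1]$. Note that $s$ also equals $\sum_{l\notin S}p_l$. By (2),
$$\Gamma=\frac1{p_i}+\frac1{1-p_j}-\frac1s+\frac{(p_i-p_j)\beta}D .$$

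**Case $p_i<p_j$.** By (2), $D\ge\beta(1-p_i)(1-p_j)$ and $D\ge\beta p_ip_j$. So $(p_j-p_i)\beta/D$ is at most both $\frac1{1-p_j}-\frac1{1-p_i}$ and $\frac1{p_i}-\frac1{p_j}$. Also $s\ge\max\{1-p_i,p_j\}\ge1/2$. Averaging the two upper bounds proves both claims:
$$\Gamma\ge\frac1{2d_i}+\frac1{2d_j}-2\ge\frac1{4d_i}+\frac1{4d_j}\ge\max\Big\{2,\frac1{2d}\Big\}.$$

**Case $p_i\ge p_j$.** Put $u=1-p_i+p_j\le\min\{1,2s\}$. Then $\Gamma\ge2+u-1/s+(1-u)\beta/D$. If $s\ge2/3$, this is at least $1/2$.

Suppose $s<2/3$. Union bounds inside and outside $S$ give
$$\beta\ge(1-s+1-p_i)(1-s+p_j)\ge(1-s)(1-s+u).$$
Since $(1-u)(1-s+u)=1-s+u(s-u)\ge1-s-us$, we get $(1-u)\beta\ge(1-s)^2-us$. Therefore
$$\Gamma\ge s+(1-u)\beta\Big(\frac1D-\frac1s\Big).$$
The variables $|S\setminus B|$ and $|B\setminus S|$ are independent with mean $s$. Each is positive with probability at least $1-e^{-s}$. Thus
$$D=s-\mathbb E\min\{|S\setminus B|,|B\setminus S|\}\le s-(1-e^{-s})^2,$$
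and $1/D-1/s\ge(1-e^{-s})^2/s^2\ge1/4$. Either $s\ge1/8$, or $(1-u)\beta\ge1/2$. In both cases $\Gamma\ge1/8$.

For the second claim, we have $s>1/2$ and may assume $d<1/16$. Note that $\min\{p_l,1-p_l\}\le2d_l$. If $p_i\le1/2$ or $p_j\ge1/2$, then $\Gamma\ge1/(2d)-1\ge1/(4d)$.

Otherwise, $V=\{l:p_l>1/2\}$ contains $i$ but not $j$. Since $\|\mathbf 1_V-p\|_1\le2d<1$, it has size $k$. So $\beta\ge1-2d$ and $p_i-p_j\ge1-2d$. Finally $D\le\frac12\operatorname{Var}|B|=d/2$, which gives $\Gamma\ge1/d$. ∎

*Proof of Lemma 3.6.* We may assume $l\ne b$, since $v_b^b=0$. The variable $W=|B\setminus\{b,l\}|$ has a log-concave law and mean $k-p_b-p_l$. With $\rho=\mathbb P[W=k-2]/\mathbb P[W=k-1]$ and $y=1-p_l$,
$$v_l^b/d_l=\rho/(p_l\rho+y)^2 .$$

Suppose $p_l\le1/2$. If $\rho\ge4$, log-concavity gives $\mathbb E(W-k+2)^+\le\sum_{r\ge1}r4^{-r}<1/2$. This contradicts $\mathbb EW>k-3/2$. So $\rho<4$ and $v_l^b/d_l\le16$.

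Suppose $p_l>1/2$. Then $v_l^b/d_l\le4/(\rho+y)$, so we may assume $\rho\le1/2$. Log-concavity gives $\mathbb E(k-1-W)^+\le\sum_{r\ge1}r\rho^r\le4\rho$. Since $\mathbb E(k-1-W)=p_b-y$, we get $p_b\le4\rho+y$. Also $D\le\mathbb E(k-1-W)^++y\le4\rho+y$.

Finally, considering the parity of $|B|$ and using $|1-2p_h|\le e^{-2d_h}$,
$$2D\ge\mathbb P[|B|\ne k]\ge\tfrac12\Big(1-\prod_h|1-2p_h|\Big)\ge\tfrac12(1-e^{-2d}).$$
Hence $\rho+y=\Omega(\max\{p_b,\min\{d,1\}\})$. ∎

### A.2 The Kernel for Euclidean Vectors

*Proof of Lemma 3.7 for (b).* Let $\sigma^2=C\log n$ with $C$ large, and let $q=\sigma^{-4}$. Let $J$ be a sum of independent jumps, each uniform among the $2n$ vectors $\pm\sigma^2a_i$. The number of jumps equals $r\ge0$ with probability $(1-q)q^r$. The characteristic function $\widehat J$ lies in $[\frac{1-q}{1+q},1]$. Since $\mathbb E\|J\|^2\le2$, its first two derivatives along unit vectors are $O(1)$.

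Let $f$ be the density of $J$ plus an independent $\mathcal N(0,\sigma^2I)$ vector. For $a=\pm a_i$, conditioning on the first jump gives $f(z)\ge\frac q{2n}f(z+\sigma^2a)$. Moreover, $\log f(z)+\|z\|^2/(2\sigma^2)$ is convex. Together these imply
$$\sigma^2\,\partial_a\log f(z)-\sigma^2/2\le\log(2n/q),$$
so $|\partial_{a_i}f|\le f$.

Fix a smooth even function $h:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. Put
$$\chi(\xi)=\prod_ih(\langle\xi,a_i\rangle),\qquad\psi(z)=\int\chi(\xi)e^{-\sigma^2\|\xi\|^2/2}e^{\mathrm i\langle\xi,z\rangle}d\xi,\qquad K=\psi^2*f*f .$$
The function $\psi$ is real and even. Placing one derivative on each copy of $f$ shows that $K$ is a kernel.

Define
$$U=\sigma^2\big(\tfrac12\|\xi\|^2+\tfrac12\|\xi'\|^2+\|\xi+\xi'\|^2\big),\qquad\Theta=\chi(\xi)\chi(\xi')\widehat J(\xi+\xi')^2,\qquad\Pi=\prod_j\cos\langle\xi+\xi',b_j\rangle .$$
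Let $y$ be a unit vector, and let $\partial_y$ act on $\xi$. For uniform signs, the definition of $K$ and two integrations by parts give
$$\mathbb E\,K(Z)=\iint e^{-U}\Theta\,\Pi,\qquad\mathbb E\big[\langle y,Z\rangle^2K(Z)\big]=-\iint\partial_y^2(e^{-U}\Theta)\,\Pi .$$
The variance we seek is the second integral divided by the first.

Both integrands vanish unless all $|\langle\xi,a_i\rangle|$ and $|\langle\xi',a_i\rangle|$ are at most $1/4$. On this convex set, every cosine has its argument in $[-1,1]$, so $\Pi$ is positive and log-concave. Let $\rho$ be the probability measure on this set with density proportional to $e^{-U}\Pi$.

The measure $\rho$ is $\mathcal N(0,\sigma^{-2}I)$ reweighted by an even log-concave function. Completing the square and applying Prékopa's theorem gives
$$\mathbb E_\rho\,e^{\langle\zeta,(\xi,\xi')\rangle}\le e^{\|\zeta\|^2/(2\sigma^2)}\qquad\text{for all }\zeta\in\mathbb R^{2m}.$$
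Consequently $\mathbb E_\rho(\partial_yU)^2=O(\sigma^2)$. Also, the event $\mathcal B$ that some $|\langle\xi,a_i\rangle|$ or $|\langle\xi',a_i\rangle|$ exceeds $1/8$ has probability at most $4ne^{-\sigma^2/128}\le n^{-2}$.

It follows that $\mathbb E_\rho\Theta\ge1/2$. Moreover $(\partial_y\Theta)^2+|\partial_y^2\Theta|=O(1+n^2\mathbf 1_{\mathcal B})$ and $\partial_y^2U=3\sigma^2$. So the variance is at most
$$2\,\mathbb E_\rho\big[(\partial_yU)^2+3\sigma^2+2|\partial_yU||\partial_y\Theta|+|\partial_y^2\Theta|\big]=O(\sigma^2).\qquad∎$$

### A.3 An Efficient Rule

*Proof of Theorem 1.1(c).* We change only the way in which orientations are drawn. Let $\sigma^2$ and the integer $I$ be about $C\log n$ with $C$ large, and let $\varepsilon$ be a small constant. Define
$$Q=\{\zeta:|\langle\zeta,a_i\rangle|\le1\text{ for all }i\},\qquad V(z)=\max_{\zeta\in Q}\Big(\langle\zeta,z\rangle-\frac{\sigma^2}2\|\zeta\|^2\Big).$$
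The function $V$ is even and convex, and it is evaluated by a convex quadratic program. Its gradient is the projection of $z/\sigma^2$ onto $Q$.

Suppose round $r$ has $M\le2n^3$ pairs, with difference vectors $b_j=a_u-a_v$. Put $\delta=\varepsilon2^{-r}/(L^2I)$. Start at $y=0\in[-1,1]^M$ and repeat the following step $I$ times. Draw $\xi\in[-1,1]^M$ with density proportional to
$$e^{-V(Z)},\qquad Z=\delta\sum_j(1-|y_j|)\,\xi_jb_j,$$
and add $(1-|y_j|)\xi_j$ to each $y_j$. At the end, round the $y_j$ independently and without bias to signs, which orient the pairs.

**Accuracy.** Each step has mean zero. Prékopa's theorem gives $\mathbb E\,e^{V(Z)-V(Z+u)}\le1$. Since $\nabla V$ is $\sigma^{-2}$-Lipschitz,
$$\mathbb E\,e^{-\langle\nabla V(Z),u\rangle}\le e^{\|u\|^2/(2\sigma^2)}.$$
So, except with probability $2ne^{-\sigma^2/2}$, the gradient is interior to $Q$, and then $Z=\sigma^2\nabla V(Z)$. As $\|Z\|\le2M$ always, $Z$ has variance $O(\sigma^2)$ in every unit direction.

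Each $\xi_j$ has conditional density at most $e^{4\delta}/2$. A step multiplies $1-|y_j|$ by at most $1-\operatorname{sgn}(y_j)\xi_j$, where $\operatorname{sgn}0=1$. So $\mathbb E\sqrt{1-|y_j|}$ is multiplied by at most $e^{4\delta}\,2\sqrt2/3\le0.95$ per step. The final rounding therefore adds variance $O(1)$.

Thus $\Delta_r$ has directional variance $O(I\sigma^2/\delta^2)$. By (8), the total error has variance $O(L^5I^3\sigma^2)=O(\log^9n)$.

**Implementation.** Given evaluations of a convex Lipschitz potential on a cube, one can sample from a density within a factor $e^{\pm\delta}$ of its Gibbs density. The expected number of operations is polynomial in the dimension, the Lipschitz constant and $1/\delta$ [18].

We use this sampler in each step, and finally reverse all signs with probability $1/2$. The orientation law is then exactly symmetric, so the marginals remain exact. It is also within a factor $e^{\pm\delta I}$ of the ideal law, so the variance bound persists. The mark and the samples from $\mu^b$ are drawn by the usual recursion for elementary symmetric polynomials.

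**Monotonicity.** Inserting a pair changes $V(Z)$ by at most $2\delta$ in each step, and the path of $y_j$ depends only on the variables $\xi_j$. Without the reweighting, the new pair would receive an independent fair sign. Hence the density of the orientation law relative to the uniform law changes by a factor $e^{O(\delta I)}$. The same holds for the implemented law.

Define $F$ as in Proposition 3.4, using the product of these densities. The backward coupling preserves the orientations of all unchanged pairs. So a swap in $Y_c$ changes $\log F$ by
$$O\Big(\sum_{r\ge r(c)}2^{r-r(c)}\,\varepsilon2^{-r}/L^2\Big)=O\big(\varepsilon2^{-r(c)}/L\big).$$
These bounds sum over $c$ to $O(\varepsilon)$. Lemma 3.3(i) therefore yields both conclusions of Proposition 3.4, with no cancellation needed. The rest of Section 3.3 applies unchanged. ∎
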